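# Descent Paths of Polylogarithmic Length for Diagonally Scaled Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how few iterations a diagonally scaled gradient method needs when its scalings are chosen as well as possible. Let $f$ be strongly convex with a Lipschitz gradient and condition number $\kappa$. Assume that the initial sub-level set lies strictly within the bounds, as it does when there are none, and that no partial derivative vanishes at the starting point. We prove that there are positive diagonal scalings for which $f$ decreases at every iteration and the minimizer is reached *exactly* in $O(\log^3(2\kappa))$ iterations, in every dimension. These iterates form a run of Zhang's interior-point gradient algorithm if its Armijo parameter is at most a constant times $\kappa^{-3}$. For an arbitrary fixed Armijo parameter we obtain Nesterov's accelerated rate, up to a factor $\log(2\kappa)$. Convex problems on a box with active bounds are covered after adding a separable penalty. Examples show that $\Omega(\sqrt{\log\kappa})$ iterations can be necessary, and $\Omega(\sqrt\kappa)$ if either assumption on the starting point is dropped. The results are existence theorems: the scalings are constructed from full knowledge of $f$.

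**Key Words.** Interior-point gradient method, diagonal scaling, finite termination, condition number, descent path.

## 1 Introduction

Consider the simple-bound constrained problem

$$\min\{f(x):x\in\mathcal F\},\qquad \mathcal F=\{x\in\mathbb R^n:\underline x\le x\le\overline x\},\tag{1}$$

where some or all of the bounds may be infinite. A diagonally scaled gradient method iterates

$$x_{k+1}=x_k-\alpha_k\,d_k\circ\nabla f(x_k),\qquad \alpha_k>0,\quad d_k>0,\tag{2}$$

where $\circ$ is the element-wise product. Building on affine scaling [3, 4], Zhang [15] gave a convergence theory for (2) that covers a wide class of scalings $d_k$. He observed that the choice of scaling changes the speed dramatically, and left open how much can be gained from it. That is the question we study.

The usual benchmark is the best *fixed* scaling [5]. It replaces the condition number $\kappa$ by a number $\kappa_*\le\kappa$, which need not be smaller. The accepted steps of multidimensional backtracking [9] reduce the objective gap by the factor $1-1/(\sqrt{2n}\,\kappa_*)$, and online scaling [6] competes with the same benchmark.

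Varying a scalar step also helps. Chebyshev steps give complexity of order $\sqrt\kappa$ on quadratics [14], and the silver schedule gives about $\kappa^{0.786}$ on smooth strongly convex functions [2]. See [7] for lower bounds on predetermined schedules and [1] for improvements by adaptive ones. With momentum the order is $\sqrt\kappa$ [12]. All these bounds are powers of a condition number.

One might expect such a power to be unavoidable for a descent method of the form (2). The step must lie in the orthant that contains $-\nabla f(x_k)$. In a narrow valley that is not aligned with the axes, this orthant typically points across the valley, and descent forces a short step.

We show that this expectation is wrong. Suppose that $f$ is smooth and strongly convex, the initial sub-level set is interior to $\mathcal F$, and the initial gradient has no zero component. Then a descent path of the form (2) reaches the minimizer in $O(\log^3(2\kappa))$ steps, independently of the dimension and the accuracy. We are not aware of an earlier dimension-free bound for this class of functions that is below a power of $\kappa$.

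Our result concerns the shortest path available to the method. It is analogous to a bound on the diameter of a polytope [8], as opposed to a pivot rule. It does not reduce the number of gradient evaluations, so it neither contradicts oracle lower bounds [12] nor supersedes the algorithms above.

### 1.1 Assumptions

We will use the following conditions.

- **A1** The function $f$ is strictly convex and differentiable on $\mathbb R^n$, its gradient is $L$-Lipschitz, and it has a minimizer $x^*$.
- **A2** The set $\{x\in\mathbb R^n:f(x)\le f(x_0)\}$ is contained in $\operatorname{int}(\mathcal F)$.
- **A3** No component of $\nabla f(x_0)$ is zero.

Condition A2 is vacuous for unconstrained problems. Under A1, condition A3 holds for almost every $x_0$, because each partial derivative is strictly increasing in its own variable.

### 1.2 Notations

We write $[x]_i$ for the $i$-th component of $x$ and $\|\cdot\|$ for the Euclidean norm. Vector inequalities and the function $\operatorname{sign}$ are element-wise, with $\operatorname{sign}0=0$. If $f$ is $\mu$-strongly convex, we put $\kappa=L/\mu$. Constants in $O(\cdot)$ are absolute.

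Section 2 recalls the algorithm, and Section 3 states the results. The proofs are in Section 4. Section 5 gives lower bounds, and Section 6 discusses what remains open.

## 2 Interior-Point Gradient Algorithm

The interior-point gradient (IPG) algorithm of [15] has parameters $\tau\in(0,1)$, $\hat\alpha\ge1$ and $0<c_1<c_2<1$. It starts from $x_0\in\operatorname{int}(\mathcal F)$ and repeats the following steps.

1. Choose $d_k>0$ and put $p_k=-d_k\circ\nabla f(x_k)$.
2. Choose $\tau_k\in[\tau,1)$. Let $\hat\alpha_k$ be the supremum of the feasible step lengths along $p_k$, and put $\bar\alpha_k=\min(\hat\alpha,\tau_k\hat\alpha_k)$.
3. If possible, choose $\alpha_k\in(0,\bar\alpha_k]$ satisfying the Armijo and Wolfe conditions
$$f(x_k+\alpha_kp_k)\le f(x_k)+c_1\alpha_k\nabla f(x_k)^Tp_k,\qquad \nabla f(x_k+\alpha_kp_k)^Tp_k\ge c_2\nabla f(x_k)^Tp_k.$$
Otherwise take $\alpha_k=\bar\alpha_k$.
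4. Put $x_{k+1}=x_k+\alpha_kp_k$.

A *run* is a finite sequence $x_0,\dots,x_N$ produced by some admissible choices. The consistency requirement on scalings in [15] is asymptotic, so it places no restriction on a finite run.

We distinguish three kinds of steps.

**Definition 1.** A step $x\to x'$ is a *sign step* if

$$(x'-x)\circ\nabla f(x)\le0.\tag{3}$$

It is a *weak step* if, in addition,

$$f(x')<f(x)+c_1\nabla f(x)^T(x'-x).\tag{4}$$

It is a *strict step* if (4) holds and every inequality in (3) is strict.

Condition (3) is condition C2 of [15], and it also underlies the cautious optimizers of [10]. A sign step may move a variable whose partial derivative is zero, which (2) cannot do. We use this freedom in the constructions and remove it in Lemma 1.

**Proposition 1.** *Under A1 and A2, every finite sequence of strict steps from $x_0$ is a run of the IPG algorithm.*

*Proof.* The values of $f$ decrease, so all the points are interior. By strictness in (3), there is $d_k>0$ with $x_{k+1}=x_k+\hat\alpha p_k$. Since $x_{k+1}$ is interior, $\hat\alpha_k>\hat\alpha$, and we may choose $\tau_k$ so that $\bar\alpha_k=\hat\alpha$.

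The Armijo condition holds at $\hat\alpha$. If the Wolfe condition also holds there, then $\alpha_k=\hat\alpha$ is admissible. If not, by convexity it fails on all of $(0,\hat\alpha]$, and $\alpha_k=\hat\alpha$ is prescribed. $\square$

## 3 Main Results

### 3.1 Polylogarithmic Paths

**Theorem 1.** *There are absolute constants $C,c>0$ such that the following hold under A1–A3.*

**(1)** *If $f$ is strongly convex and $c_1\le c\,\kappa^{-3}$, then the IPG algorithm has a run with*

$$x_N=x^*,\qquad N\le C\log^3(2\kappa).$$

**(2)** *Let $0<\epsilon\le1/2$. For all sufficiently small $c_1$, depending on $f$, $x_0$ and $\epsilon$, the IPG algorithm has a run with*

$$f(x_N)-f(x^*)\le\epsilon L\|x_0-x^*\|^2,\qquad N\le C\log^3(1/\epsilon).$$

We make three observations.

- The restriction on $c_1$ concerns only the amount of decrease required. In both parts we obtain iterates (2) along which $f$ is strictly decreasing.
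- Definition 1 is invariant under diagonal changes of variables. Hence $\kappa$ may be measured after any fixed diagonal scaling, including the best one.
- No second derivatives are assumed, and $f$ need not be close to a quadratic in any coordinates.

### 3.2 An Arbitrary Armijo Parameter

When $c_1$ is fixed in advance we prove a weaker bound, which still matches the accelerated rate up to a logarithm.

**Theorem 2.** *Let A1–A3 hold, let $f$ be strongly convex, and let $0<\epsilon\le1/2$. For every $c_1\in(0,1)$ the IPG algorithm has a run with*

$$\|\nabla f(x_N)\|\le\epsilon\|\nabla f(x_0)\|,\qquad N\le C'\sqrt\kappa\,\log(2\kappa)\log(1/\epsilon),$$

*where $C'$ depends only on $c_1$.*

### 3.3 Active Bounds

Section 5.2 shows that A2 cannot be dropped from Theorem 1. However, since $\kappa$ enters only through its logarithm, A2 can be enforced cheaply by a steep penalty next to the boundary.

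**Corollary 1.** *Let $\mathcal F=[0,1]^n$. Let $f$ be convex on $\mathbb R^n$ with an $L$-Lipschitz gradient, and let $\|\nabla f\|\le G$ on $\mathcal F$, where $G\ge1$. Let $x_0\in\mathcal F$ be at distance $\delta_0>0$ from the boundary, and let $0<\epsilon\le1/2$. There is a separable, convex, piecewise quadratic function $\psi$ such that the IPG algorithm applied to $f+\psi$, with $c_1$ sufficiently small, has a run with*

$$f(x_N)\le\min_{\mathcal F}f+\epsilon,\qquad N=O\!\left(\log^3\frac{n(L+G)}{\epsilon\,\delta_0}\right).$$

## 4 Proofs

The idea behind Theorem 1 is to zigzag on purpose. One can bounce between opposite walls of a sub-level set so that all gradient signs reverse at each bounce (Lemma 2). If the set has a long chord with this sign pattern, the bounces can carry a net displacement of comparable size in each coordinate, whatever its signs (Lemma 3). We use them to travel to the minimizer of $f$ over a cube of twice that size. At this point the gradient signs agree with a new chord, twice as long, namely the segment back to the center of the cube. Thus the step length grows geometrically (Lemma 4).

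Lemma 1 converts weak steps into strict ones, and Lemma 5 is the separate argument needed for Theorem 2. Condition A1 is assumed in Lemmas 1–5.

### 4.1 Strict Steps and Zigzags

Maximizing a product of coordinates, as in the next proof, is a device familiar from matrix scaling; compare [11].

**Lemma 1.** *Suppose $x_0\to x_1$ is a strict step and $x_1\to\cdots\to x_N$ are weak steps. Then $x_N$ can be reached from $x_0$ in $N$ strict steps.*

*Proof.* We move $x_1,\dots,x_{N-1}$ in turn. Suppose that the step into $x_k$ is already strict, and put $g=\nabla f(x_k)$. By (3) there is $\sigma\in\{-1,1\}^n$ with

$$\sigma\circ(x_{k+1}-x_k)\ge0,\qquad\sigma\circ g\le0.$$

The convex function $D(z)=f(z)-f(x_k)-g^T(z-x_k)$ has the unique minimizer $x_k$. Hence the sets $\{D\le\nu\}$ are compact neighborhoods of $x_k$ that shrink to $x_k$ as $\nu\downarrow0$.

Let $z$ maximize $\prod_i[\sigma\circ(x_k-z)]_i$ subject to $D(z)\le\nu$ and $\sigma\circ(x_k-z)\ge0$. The maximum is positive, so $\sigma\circ(x_k-z)>0$. The optimality conditions for the logarithm of the product give a multiplier $\lambda>0$ with

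$$\lambda[\nabla f(z)-g]_i=-1/[x_k-z]_i\qquad\text{for all }i.$$

Consequently $\sigma\circ\nabla f(z)<0$ and $\sigma\circ(x_{k+1}-z)>0$.

For small $\nu$, continuity preserves (4) for the step $z\to x_{k+1}$, and preserves the strictness of the preceding step. We replace $x_k$ by $z$ and continue. $\square$

**Lemma 2.** *Let $\sigma=-\operatorname{sign}\nabla f(y)\ne0$ and $\rho>0$. Suppose that points $a_0=y,a_1,\dots,a_m$ satisfy*

$$(-1)^t\sigma\circ(a_{t+1}-a_t)\ge0,\qquad f(a_{t+1})\le f(y)-\rho\qquad(0\le t<m).\tag{5}$$

*Then $a_m$ can be reached from $y$ in $m$ sign steps, each decreasing $f$ by at least $\rho/m$.*

*Proof.* Put $\sigma_t=(-1)^t\sigma$ and $\ell_t=f(y)-t\rho/m$. Let $z_0=y$ and $z_m=a_m$. For $0<t<m$, let $z_t$ solve

$$\min\{\sigma_t^Tz:\ f(z)\le\ell_t,\ \ \sigma_t\circ(z-a_t)\le0\}.$$

The feasible set is compact, and $a_t$ is a feasible point with $f(a_t)<\ell_t$. Thus there are multipliers $\lambda\ge0$ and $\xi\in\mathbb R^n_+$ with

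$$\sigma_t+\lambda\nabla f(z_t)+\xi\circ\sigma_t=0.$$

Since $\sigma\ne0$, we have $\lambda>0$. Hence $f(z_t)=\ell_t$ and $\operatorname{sign}\nabla f(z_t)=-\sigma_t$, and both statements also hold for $t=0$. Finally, since $\sigma_{t+1}=-\sigma_t$,

$$\sigma_t\circ z_t\le\sigma_t\circ a_t\le\sigma_t\circ a_{t+1}\le\sigma_t\circ z_{t+1}.$$

So each $z_t\to z_{t+1}$ is a sign step. The claimed decrease follows because $f(z_m)\le\ell_m$. $\square$

The advantage of (5) is that it involves no gradient other than the one at $y$. It can therefore be verified by taking convex combinations.

### 4.2 Doubling the Step Length

In Lemmas 3 and 4 we assume that $f$ and a point $x_1$ are normalized so that

$$\|x_1-x^*\|_\infty\le1,\qquad f(x+p)\le f(x)+\nabla f(x)^Tp+\tfrac12\|p\|_\infty^2\quad\text{for all }x,p.\tag{6}$$

Then $f(x_1)-f(x^*)\le\frac12$. Minimizing the right side of (6) over $p$ gives $f(x)-f(x^*)\ge\frac12\|\nabla f(x)\|_1^2$. Therefore

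$$f(x)\le f(x_1)\ \Longrightarrow\ \|\nabla f(x)\|_1\le1.\tag{7}$$

**Lemma 3.** *Assume (6). Let $0<s\le1$, $s/4\le r\le1$ and $\Lambda\ge1$. Let $f(y)\le f(x_1)$ and $\sigma=-\operatorname{sign}\nabla f(y)$. Suppose that $y$ and two further points $b,v$ satisfy*

- **(i)** $\|\nabla f(y)\|_1\ge s/2$;
- **(ii)** $[\sigma\circ(y-b)]_i\ge r$ *whenever* $[\sigma]_i\ne0$, *and* $f(b)\le f(y)+2sr$;
- **(iii)** $\|v-y\|_\infty\le\Lambda r$ *and* $f(v)\le f(y)-sr/2$.

*Then $v$ can be reached from $y$ in $m=O(\Lambda\log(2\Lambda/s))$ sign steps, each decreasing $f$ by at least $s^2/(32m)$.*

*Proof.* Put $u=y+(s/2)\sigma$. From (6), (i), (iii) and $r\ge s/4$ we get

$$f(u)\le f(y)-\frac{s^2}8,\qquad f(v)\le f(y)-\frac{s^2}8,\qquad\|v-u\|_\infty\le3\Lambda r.\tag{8}$$

For $0\le\lambda<1$ define

$$\beta(\lambda)=\tfrac1{16}\min\left(\lambda+\tfrac s4,\ 1-\lambda\right),\qquad P(\lambda)=(1-\lambda)u+\lambda v,\qquad V(\lambda)=P(\lambda)+\beta(\lambda)(b-u).$$

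By (8), $f(P(\lambda))\le f(y)-s^2/8$. The point $V(\lambda)$ is a convex combination of $u$, $v$ and $b$, in which $u$ has weight at least $(1-\lambda)/2$. Using $sr/2\ge s^2/16+sr/4$ and $r\le1$, we obtain

$$f(V(\lambda))-f(y)\le-(1-\lambda)\frac{s^2}{16}-\lambda\left(\frac{s^2}{16}+\frac{sr}4\right)+\left(\lambda+\frac s4\right)\frac{sr}8\le-\frac{s^2}{32}.$$

Let $\lambda_0=0$ and $\lambda_{j+1}=\lambda_j+\beta(\lambda_j)/(3\Lambda)$. On the support of $\sigma$ we have $\sigma\circ(u-b)\ge r$ by (ii), and $\|P(\lambda_{j+1})-P(\lambda_j)\|_\infty\le\beta(\lambda_j)r$ by (8). Hence

$$\sigma\circ V(\lambda_j)\le\sigma\circ P(\lambda_j),\qquad\sigma\circ V(\lambda_j)\le\sigma\circ P(\lambda_{j+1}).$$

As long as $\lambda_j+s/4\le1-\lambda_j$, each update multiplies $\lambda_j+s/4$ by $1+1/(48\Lambda)$. Afterwards each update multiplies $1-\lambda_j$ by $1-1/(48\Lambda)$. So for some $J=O(\Lambda\log(2\Lambda/s))$,

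$$\|v-P(\lambda_J)\|_\infty\le3\Lambda(1-\lambda_J)\le\eta:=s^2/32.$$

By (6), (7) and (8), $f(v-\eta\sigma)\le f(v)+2\eta\le f(y)-s^2/16$. The sequence

$$y,\ P(\lambda_0),\ V(\lambda_0),\ P(\lambda_1),\ \dots,\ V(\lambda_{J-1}),\ P(\lambda_J),\ v-\eta\sigma,\ v$$

therefore satisfies (5) with $\rho=s^2/32$ and $m=2J+3$. Now apply Lemma 2. $\square$

**Lemma 4.** *Assume (6), and let $T\ge1$ be an integer. There is a sequence of $O(T^3)$ sign steps from $x_1$ that ends either at $x^*$ or at a point $x$ with*

$$\|x-x_1\|_\infty\le\tfrac14,\qquad f(x)-f(x^*)\le\tfrac54\,2^{-T}.\tag{9}$$

*Each step decreases $f$ by at least an absolute positive constant times $4^{-T}/T^2$.*

*Proof.* We proceed in *stages*, each of which halves $\|\nabla f\|_1$. A stage consists of *rounds*, each of which is one application of Lemma 3.

*Minimizers over cubes.* Suppose a stage starts at $x$, with $f(x)\le f(x_1)$ and $s=\|\nabla f(x)\|_1>0$. By (7), $s\le1$. For $r\ge0$ define

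$$y(r)=\arg\min\{f(z):\|z-x\|_\infty\le r\},\qquad\varphi(r)=f(y(r)),\qquad S(r)=\|\nabla f(y(r))\|_1.$$

The minimizer is unique, and hence continuous in $r$. Its optimality conditions are

$$[\nabla f(y(r))]_i\ne0\ \Longrightarrow\ [y(r)-x]_i=-r\operatorname{sign}[\nabla f(y(r))]_i.\tag{10}$$

Convexity and (10) give, for all $r,r'\ge0$,

$$\varphi(r')\ge\varphi(r)+\nabla f(y(r))^T(y(r')-y(r))\ge\varphi(r)-S(r)(r'-r).\tag{11}$$

We have $S(0)=s$, and $S(r)=0$ for large $r$. Let $\bar r$ be the smallest radius with $S(\bar r)=s/2$. By (11),

$$\varphi(0)-\varphi(r)\le sr,\qquad\varphi(r)-\varphi(r')\ge\frac s2(r'-r)\qquad(0\le r\le r'\le\bar r).\tag{12}$$

Moreover, (11) and (12) give $\varphi(s/2)\ge\varphi(0)-s\bar r/2-s^2/4$, whereas (6) gives $\varphi(s/2)\le\varphi(0)-3s^2/8$. Thus $\bar r\ge s/4$.

*The rounds of a stage.* Write $\bar r=2^qr_0$ with an integer $q\ge0$ and $s/4\le r_0<s/2$. The stage follows the itinerary

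$$x,\ y(r_0),\ y(2r_0),\ \dots,\ y(\bar r).$$

Conditions (i)–(iii) of Lemma 3 hold in every round, with $\Lambda=3$.

- In the first round take $y=x$, $r=r_0$, $v=y(r_0)$ and $b=x+r_0\operatorname{sign}\nabla f(x)$. Condition (ii) holds because (6) gives $f(b)\le f(x)+sr_0+r_0^2/2$. Condition (iii) follows from (12).
- In the round from $y=y(r)$ to $v=y(2r)$ take $b=x$. Condition (i) holds because $r\le\bar r$. Condition (ii) follows from (10) and (12), and (iii) follows from (12).

*Stopping.* We begin a new stage only if $s>2^{-T}$, so at most $T$ stages are begun. We also use a shortcut. The first time a round has $r\ge1/(8T)$, we replace its target $v$ by $x^*$ and stop after that round.

Every round before the shortcut has $r<1/(8T)$, so it ends within $\ell_\infty$-distance $1/(4T)$ of the start of its stage. All these end points are therefore within distance $1/4$ of $x_1$.

In the shortcut round it follows that $\|x^*-y\|_\infty\le5/4\le10Tr$. Since $f(x^*)\le f(v)$, condition (iii) holds for $x^*$ with $\Lambda=10T$. In this round either $r=r_0<1/2$ or $r<1/(4T)$, so the requirement $r\le1$ is met as well.

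If the shortcut is never used, we stop at a point $x$ with $\|x-x_1\|_\infty\le1/4$ and $\|\nabla f(x)\|_1\le2^{-T}$. Convexity then gives (9).

*Counting.* Every stage has $s>2^{-T}$. It therefore has $O(T)$ rounds before any shortcut, each of $O(T)$ steps. The shortcut takes $O(T^2)$ steps. The total is $O(T^3)$, and the bound on the decrease follows from Lemma 3. $\square$

**Proof of Theorem 1.** Put $x_1=x_0-\nabla f(x_0)/L$. By A3 this is a strict step when $c_1<1/2$. It is standard that $R:=\|x_1-x^*\|\le\|x_0-x^*\|$. We may assume that $R>0$.

Define $w>0$ by $[w]_i=|[x_1-x^*]_i|+R/\sqrt n$, so that $\|w\|\le2R$. Replace the variable $x$ by $\tilde x$, where $x=w\circ\tilde x$, and divide $f$ by $4LR^2$. These changes preserve (3) and (4). They also give (6), because

$$\|w\circ p\|\le2R\|p\|_\infty.$$

This is why the dimension does not enter.

Lemma 4 now provides $O(T^3)$ sign steps from $x_1$. In the original variables, they end either at $x^*$ or at a point $x$ with

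$$\|x-x_1\|\le R/2,\qquad f(x)-f(x^*)\le5LR^2\,2^{-T}.\tag{13}$$

For part (2), take $T=\lceil\log_2(5/\epsilon)\rceil$. There are finitely many steps and each decreases $f$, so all of them are weak steps when $c_1$ is small. Lemma 1 and Proposition 1 finish this part.

For part (1), choose $T$ with $40\kappa<2^T\le80\kappa$. The first inequality in (13) would imply $\|x-x^*\|\ge R/2$, and hence $f(x)-f(x^*)\ge\mu R^2/8$. This contradicts the second inequality, so the path ends at $x^*$.

It remains to check (4). Put $\Delta=f(x_1)-f(x^*)\le LR^2/2$. On $\{f\le f(x_1)\}$ we have $\|\nabla f(x)\|\le\sqrt{2L\Delta}$ and $\|x-x^*\|\le\sqrt{2\Delta/\mu}$. So each step $x\to x'$ from Lemma 4 satisfies

$$|\nabla f(x)^T(x'-x)|\le4\sqrt\kappa\,\Delta\le2\sqrt\kappa\,LR^2.$$

By the same lemma, $f(x)-f(x')$ is at least an absolute constant times $LR^2/(\kappa^2\log^2(2\kappa))$. Since $\log^2(2\kappa)=O(\sqrt\kappa)$, inequality (4) holds for $c_1\le c\,\kappa^{-3}$ with a suitable absolute $c<1/2$. Again Lemma 1 and Proposition 1 apply. $\square$

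**Proof of Corollary 1.** Put

$$\delta=\min\left(\delta_0,\frac{\epsilon}{2G\sqrt n}\right),\qquad B=[\delta,1-\delta]^n,\qquad\psi(x)=\frac{\epsilon}{2n}\|x-\bar x\|^2+\frac{G\sqrt n+\epsilon}{\delta^2}\operatorname{dist}(x,B)^2.$$

Choose $\bar x\in\mathcal F$ so that $F=f+\psi$ satisfies A3; almost any choice will do.

We have $F(x_0)\le f(x_0)+\epsilon/2$, whereas $F\ge f(x_0)+\epsilon$ on the boundary of $\mathcal F$. Since sub-level sets are convex, $F$ satisfies A2. It is strongly convex, with a condition number bounded by a polynomial in $n(L+G)/(\epsilon\delta_0)$.

By Theorem 1(1), a run of the stated length ends at the minimizer $x_N$ of $F$. Let $z$ be the projection onto $B$ of a solution of (1). Then

$$f(x_N)\le F(x_N)\le F(z)\le\min_{\mathcal F}f+G\sqrt n\,\delta+\epsilon/2\le\min_{\mathcal F}f+\epsilon.\qquad\square$$

### 4.3 An Arbitrary Armijo Parameter

Here we reproduce a proximal point step [13] exactly. Some variables have to move against their current descent direction. We first push them the other way until their partial derivatives change sign, and then bring them back.

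**Lemma 5.** *Let $f$ be strongly convex, and put $\vartheta=(1-c_1)/5$ and $\theta=\vartheta/\sqrt\kappa$. From any $y\ne x^*$, at most*

$$2+\frac{\log(1+\sqrt\kappa)}{\log(1/c_1)}$$

*weak steps lead to a point $y^+$ with $\|\nabla f(y)\|^2=(1+\theta)\|\nabla f(y^+)\|^2$.*

*Proof.* For $h>0$ let $y^+$ minimize $f(z)+\|z-y\|^2/(2h)$. Put $g=\nabla f(y)$ and $g^+=\nabla f(y^+)$, so that $y^+=y-hg^+$. Strong convexity gives $(g-g^+)^Tg^+\ge\mu h\|g^+\|^2$, that is,

$$\|g\|^2\ge(1+2\mu h)\|g^+\|^2+\|g-g^+\|^2.$$

By continuity we can choose $h$ with $\|g\|^2=(1+\theta)\|g^+\|^2$. Then

$$\|g-g^+\|^2\le\theta\|g^+\|^2,\qquad Lh\le\vartheta\sqrt\kappa/2.\tag{14}$$

Reflect the coordinates so that $g^+\ge0$. Let $I=\{i:[g]_i<0<[g^+]_i\}$, and let $Q$ be the cone of nonnegative vectors supported on $I$. Let $e\in Q$ agree with $hg^+$ on $I$, and put $E=h\|g^+\|^2$. By (14),

$$\|e\|^2\le h\theta E,\qquad\|[g]_I\|^2\le\theta E/h.\tag{15}$$

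*The return steps.* If $I$ is empty, put $z=y^+$ and skip this part. Otherwise we construct the return steps in reverse order. Let $w_0=y^+$, and for numbers $\delta_j>0$ with sum at most one, let

$$w_{j+1}=\arg\min\{f(w):w\in w_j+\delta_je+Q\},\qquad\gamma_j=e^T\nabla f(w_j).$$

Then $\gamma_0=\|e\|^2/h$. The optimality conditions, together with $g^+\ge0$, give

$$[\nabla f(w_j)]_I\ge0,\qquad\nabla f(w_{j+1})^T(w_{j+1}-w_j)=\delta_j\gamma_{j+1},\qquad\nabla f(w_j)^T(w_{j+1}-w_j)\ge\delta_j\gamma_j.\tag{16}$$

Write $\zeta=\nabla f(w_{j+1})-\nabla f(w_j)$. Cocoercivity of the gradient [12, Theorem 2.1.5] and (16) yield

$$\|\zeta\|^2/L\le\zeta^T(w_{j+1}-w_j)\le\delta_j\,\zeta^Te.$$

Hence $\gamma_{j+1}-\gamma_j=\zeta^Te\le L\delta_j\|e\|^2$, and so

$$\gamma_j\le\gamma_0+L\|e\|^2=(1+Lh)\gamma_0\qquad\text{for all }j.\tag{17}$$

We now specify $\delta_j$. If the value $1-\sum_{i<j}\delta_i$ gives $\gamma_{j+1}\le\gamma_j/c_1$, we take it and stop. Otherwise we take a smaller positive value with $\gamma_{j+1}=\gamma_j/c_1$. Such a value exists because $w_{j+1}$ depends continuously on $\delta_j$ and equals $w_j$ when $\delta_j=0$. By (14) and (17), the construction stops at a point $z=w_J$ with

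$$J\le1+\log(1+\sqrt\kappa)/\log(1/c_1).$$

By (16), each $w_{j+1}\to w_j$ is a sign step. It is a weak step because strict convexity gives

$$f(w_{j+1})-f(w_j)>\delta_j\gamma_j\ge c_1\delta_j\gamma_{j+1}.$$

Since the $\delta_j$ sum to one and $f(w_{j+1})-f(w_j)\le\delta_j\gamma_{j+1}$, we also have

$$z\in y^++e+Q,\qquad f(z)-f(y^+)\le\|e\|^2/h+L\|e\|^2.\tag{18}$$

These relations are trivial if $I$ is empty.

*The first step.* On $I$ we have $z\ge y$, and off $I$ we have $z=y-hg^+$. So $y\to z$ is a sign step. Convexity gives $f(y)-f(y^+)\ge E$. Then (14), (15) and (18) give

$$f(y)-f(z)\ge E-(1+Lh)\theta E\ge(1-2\vartheta)E.$$

Since $(g^+)^T(z-y^+)\ge\|e\|^2/h$, strong convexity and (18) imply $\|z-y^+\|^2\le2\kappa\|e\|^2$. Hence, by (15),

$$-g^T(z-y)\le h\|g\|\|g^+\|+\|[g]_I\|\,\|z-y^+\|\le\left(1+\theta+\theta\sqrt{2\kappa}\right)E\le(1+3\vartheta)E.$$

Finally $1-2\vartheta>c_1(1+3\vartheta)$, so $y\to z$ is a weak step. $\square$

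**Proof of Theorem 2.** The step $x_1=x_0-(1-c_1)\nabla f(x_0)/L$ is strict. By cocoercivity it does not increase the norm of the gradient. Unless $x_1=x^*$, apply Lemma 5 a total of $\lceil2\log(1/\epsilon)/\log(1+\theta)\rceil$ times. Then use Lemma 1 and Proposition 1. $\square$

## 5 Two Examples

### 5.1 A Power of $\log\kappa$ Is Necessary

**Proposition 2.** *For every $n\ge2$ there are a strongly convex quadratic on $\mathbb R^n$ with $\log\kappa=O(n^2)$ and a nonempty open set of starting points with the following property. No sequence of fewer than $n$ sign steps with nonincreasing values reaches the minimizer.*

*Proof.* Let $V_j\subset\mathbb R^n$ consist of the value vectors, at $1,\dots,n$, of the polynomials of degree less than $j$. We first show that

$$\|p\circ g\|_1\ge e^{-5n}\|p\|\|g\|\qquad(p\in V_j,\ g\perp V_j).\tag{19}$$

For any $j$ of the nodes, taken in increasing order, the $l$-th Lagrange basis polynomial has modulus at most $n^{j-1}/((l-1)!\,(j-l)!)$ on $[1,n]$. These bounds sum to $(2n)^{j-1}/(j-1)!\le H:=e^{2n}$. Hence the set $Z=\{i:|[p]_i|<\|p\|_\infty/H\}$ has fewer than $j$ elements.

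Some vector in $V_j$ with entries bounded by $H$ then agrees with $\operatorname{sign}g$ on $Z$. Since it is orthogonal to $g$, we get $\|[g]_Z\|_1\le H\|[g]_{Z^c}\|_1$. Thus

$$\|p\circ g\|_1\ge\frac{\|p\|_\infty\|g\|_1}{H(1+H)},$$

which implies (19).

Take an orthonormal basis $v_1,\dots,v_n$ whose first $j$ vectors span $V_j$ for each $j$. Put

$$W=80n^2e^{5n},\qquad[r(x)]_j=W^jv_j^Tx,\qquad f(x)=\tfrac12\|r(x)\|^2.$$

Then $\kappa=W^{2n-2}$. Start from any point with $1<[r(x_0)]_j<2$ for all $j$. Along the sequence, $\|r\|\le2\sqrt n$.

Consider a step $x\to x+p$, and write $g=\nabla f(x)$ and $u=r(p)$, so that $\|u\|\le4\sqrt n$. We claim that

$$|[r(x)]_{j+1}|\ge\tfrac12\ \Longrightarrow\ |[u]_l|<\tfrac1{2n}\quad\text{for all }l\le j.\tag{20}$$

Suppose not. Split $p=p'+p''$ and $g=g'+g''$ along $V_j$ and $V_j^\perp$. Then

$$\|p'\|\ge\frac{W^{-j}}{2n},\qquad\|p''\|\le4\sqrt n\,W^{-j-1},\qquad\|g'\|\le2\sqrt n\,W^j,\qquad\|g''\|\ge\frac{W^{j+1}}2.$$

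For a sign step, $\|p\circ g\|_1=|g^Tp|=|r(x)^Tu|\le8n$. Therefore

$$\|p'\circ g''\|_1\le8n+\|p'\|\|g'\|+\|p''\|\|g'\|+\|p''\|\|g''\|\le\frac{76n^2}W\|p'\|\|g''\|.$$

This contradicts (19) and proves (20).

By induction on $k$, (20) gives $|[r(x_k)-r(x_0)]_l|\le k/(2n)$ for all $l\le n-k$. In particular $[r(x_k)]_1>1/2$ for $k<n$. $\square$

Thus, under A1–A3 and strong convexity, the worst-case length of the shortest descent path to $x^*$ lies between constant multiples of $\sqrt{\log\kappa}$ and $\log^3(2\kappa)$.

### 5.2 Neither A2 nor A3 Can Be Dropped

We adapt the tridiagonal example of [12]. Let $A$ be the $n\times n$ matrix with $2$ on the diagonal and $-1$ next to it, whose condition number is at most $(n+1)^2$. With $\beta=(n+1)^{-2}$, consider

$$\min_{x\ge0}\ \tfrac12x^TAx-[x]_1+\beta\sum_i[x]_i.$$

The minimizer is interior, with

$$[x^*]_i=(n+1-i)\left(\frac1{n+1}-\frac{\beta i}2\right)\ge\frac{n+1-i}{2(n+1)}.$$

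Start from any point whose components lie in $(0,\beta/2)$. Then A1 and A3 hold.

For $i\ge2$, the $i$-th partial derivative is positive at every feasible point where the neighboring components are below $\beta/2$. By induction, every feasible sequence of sign steps has $[x_k]_i<\beta/2$ for $i>k$. Taking $i=\lceil n/2\rceil$ gives

$$\|x_k-x^*\|_\infty\ge\tfrac18\qquad\text{for all }k<n/2.$$

So without A2, every choice of scalings can need $\Omega(\sqrt\kappa)$ iterations.

Now remove the bounds and take $\beta=0$ and $x_0=0$. Then A1 and A2 hold, but A3 fails for $n\ge2$. Every sequence of the form (2) has $[x_k]_i=0$ for $i>k$, and the same lower bound follows.

## 6 Discussions

A diagonally scaled descent method is subject to two geometric restrictions: the sign condition (3) and the decrease of $f$. Theorem 1 shows that, under A1–A3, these restrictions cost only polylogarithmically many iterations. In that setting, a lower bound that grows like a power of $\kappa$ must come from elsewhere, such as the information used to choose the scalings or a more demanding line search.

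Bounds change the picture. Section 5.2 and Corollary 1 show that keeping iterates interior through the scaling alone can be far slower than adding a separable penalty. A penalty reverses the sign of a partial derivative near a bound, whereas a positive scaling never can.

Three questions remain open.

1. We have not proved a polylogarithmic bound for a fixed Armijo parameter, and we do not know whether Theorem 2 is sharp. The steps of Lemma 2 can be very long in variables whose partial derivatives are not small, so the predicted decrease can far exceed the actual one.
2. The constrained example in Section 5.2 starts close to a vertex. We do not know whether short paths exist without a penalty when A2 fails but the starting point is well centered.
3. The best exponent of $\log\kappa$ in Theorem 1 lies between $1/2$ and $3$, and we have not determined it.
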